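\documentclass[12pt,a4paper]{article}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[a4paper,text={16cm,23.5cm},centering]{geometry}
\usepackage[compact,small]{titlesec}

\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal rates for testing Poisson homogeneity in the Wasserstein
distance between interarrival sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distances from the distribution of photon interarrival times to the exponential
class have been proposed to decide whether an X-ray source is well approximated
by a homogeneous Poisson process. We determine how accurately this can be decided
from one series of $n$ photons, with no assumption on the light curve. The error
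of approximation is the $L^p$-Wasserstein distance, per photon, between the joint
laws of all the interarrival times. We show that the minimax separation rate is
exactly $n^{-1/3}$ for $1\le p<3/2$, and is $n^{-1/(2p)}$ up to logarithmic
factors for $p\ge 3/2$. One test attains all these rates. The main tool is a new
transport inequality, which shows that a modulated source can be much closer to a
constant one than time rescaling or relative entropy suggest. For tests that
ignore the order of the interarrival times, the optimal rate is exactly
$n^{-1/4}$ for $1\le p\le 2$, and the normalized Zolotarev distance attains it.
For $p=2$ this statistic is optimal among all tests within a factor
$(\log n)^{1/4}$, whereas its Wasserstein and Kolmogorov counterparts attain no
rate at all.
\end{abstract}

\noindent\textit{MSC:} {\small Primary 62G10; secondary 60G55, 62C20, 49Q22.}

\section{Introduction and motivation}

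A basic question about an X-ray source is whether it emits photons at a constant
rate. Ba\'{\i}llo, C\'arcamo and Getman \cite{BCG} approach it through the photon
interarrival times (PIT). They compute normalized Wasserstein and Zolotarev
distances from the empirical distribution of the PIT to the exponential class. On
data from the Orion Nebula, they find that the Zolotarev distance separates young
stars from extragalactic sources better than the Wasserstein and Kolmogorov
distances do. They also suggest these distances as a general way of assessing
whether a homogeneous Poisson process is a good approximation.

That suggestion goes beyond the limit theorems of \cite{BCG}, in which the PIT are
independent and identically distributed. The PIT of a variable source are in
general neither, and a good approximation of a process should reproduce their
joint law. This leads to three questions. Can one series of photons certify that
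the \emph{joint} law of its PIT is close to that of a constant source, whatever
the light curve? What is the best possible accuracy? How much is lost by keeping
only the empirical distribution of the PIT?

Here we answer these questions for the $n$-dimensional version of the Wasserstein
distance, which is Ornstein's $\bar d$-distance as extended by Gray, Neuhoff and
Shields \cite{GNS}. In the $L^1$ case, accuracy $\varepsilon$ requires and is
achieved with order $\varepsilon^{-3}$ photons. If the order of the PIT is
discarded, the answer is $\varepsilon^{-4}$, and the Zolotarev statistic achieves
it.

There is a large literature on testing homogeneity. Minimax rates are known over
Sobolev, Besov and weak Besov classes of intensities (see \cite{IK}; \cite{FLR})
and for change points (see \cite{FGL}). Smoothness can be dropped if separation is
measured by the Wasserstein distance between the laws of a \emph{single}
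observation (see \cite{DoBa}; \cite{LKP}). That distance, however, hardly sees
variations on the time scale of the PIT, which can change their law completely.
For tests symmetric in the spacings, Chibisov \cite{Chi} and Lockhart \cite{Loc}
showed that there is no power at distance $n^{-1/2}$ from uniformity. The order
$n^{-1/4}$ is classical for sums of functions of spacings, such as Greenwood's
statistic \cite{Gre}, along smooth alternatives (see \cite{SR}). We are not aware
of earlier minimax results in a distance between joint laws of PIT. Our test is a
multiscale chi-square test of the type introduced by Ingster \cite{Ing} (see also
\cite{FLR}). What is new is the conclusion that can be drawn when it accepts, and
the proof that no test can do better.

Section~\ref{S2} describes the model. Section~\ref{S3} introduces the distance and
states the results. Two examples are given in Section~\ref{S4} and conclusions in
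Section~\ref{S5}. The proofs of the theorems are in the Appendix.

\section{The photon arrival model}\label{S2}

Photons arrive as a Poisson process with an arbitrary finite mean measure on the
exposure window. If the light curve is itself random, we condition on it. We also
condition on the number $n$ of photons and rescale the window to $[0,n)$. The
arrival times are then independent variables $t_1,\dots,t_n$ with a common law $P$
on $[0,n)$. \emph{Nothing is assumed about $P$}; it need not have a density. A
constant source corresponds to the uniform law $P_0$.

Let $S_1\le\dots\le S_n$ be the ordered arrival times. The PIT are
\[
X_i:=S_{i+1}-S_i\quad(1\le i<n),\qquad X_n:=S_1+n-S_n .
\]
The last one joins the two incomplete intervals at the ends of the window, so the
$X_i$ are the spacings of $n$ points on a circle of length $n$. Their sample mean
is $1$, and the normalization of \cite{BCG} is therefore built in. We write $F_n$
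for their empirical distribution function and $G_1$ for the standard exponential
one. Under $P_0$ we write $U_i$ and $Y_i$ in place of $S_i$ and $X_i$.

\section{Quantifying the discrepancy from a constant source}\label{S3}

\subsection{The choice of the distance}

For $1\le p<\infty$ and laws $P,\tilde P$ on $[0,n)$, put
\[
\Omega_p(P,\tilde P):=\inf\Big(\frac1n\sum_{i=1}^n\E|X_i-\tilde X_i|^p\Big)^{1/p},
\qquad \Omega_p(P):=\Omega_p(P,P_0),
\]
where the infimum is over all couplings of the two vectors of PIT. This quantity
satisfies the triangle inequality and is nondecreasing in $p$. By the
Kantorovich--Rubinstein theorem,
\[
\Omega_1(P)=\sup\Big\{|\E\varphi(X)-\E\varphi(Y)|:\
|\varphi(x)-\varphi(y)|\le\frac1n\sum_i|x_i-y_i|\Big\}.
\]
Thus $\Omega_1(P)$ is the largest error that the homogeneous model makes in the
mean of a Lipschitz feature of the whole series. Such features include the
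Wasserstein statistic of \cite{BCG}, measures of trend, and averages of Lipschitz
functions of consecutive PIT.

\subsection{Testing and large sample behaviour}

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. The \emph{minimax separation}
$r_{n,p}$ is the infimum of the $r>0$ for which some test has level $\alpha$ under
$P_0$ and power at least $1-\beta$ under every $P$ with $\Omega_p(P)\ge r$. A test
is \emph{symmetric} if it depends only on $S_1$, $S_n$ and the unordered values
$X_1,\dots,X_{n-1}$. Every test based on $F_n$ is symmetric. We define
$r^{\rm sym}_{n,p}$ like $r_{n,p}$, allowing only symmetric tests. The symbols
$\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend at most on
$p,\alpha,\beta$.

Divide $[0,n)$ into $2^j$ half-open \emph{cells of level $j$}, of length
$\ell_j:=n2^{-j}$. Let $P_j$ be obtained by spreading the mass of $P$ uniformly
within each cell, let $\lambda_j/n$ be its density, and put
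\[
\chi_j:=\frac1n\int_0^n(\lambda_j-1)^2,\qquad
\hat\chi_j:=\frac{2^j}{n(n-1)}\sum_{I}N_I(N_I-1)-1 .
\]
Here $N_I$ is the number of photons in the cell $I$ of level $j$. So $\chi_j$ is
the normalized excess variance of the binned light curve, and $\hat\chi_j$ is an
unbiased estimator of it. Let
\[
\sigma_j:=(n\ell_j)^{-1/2},\qquad x_j:=1+|\log_2(\ell_jn^{-1/3})|,\qquad
J_n:=\lceil\tfrac43\log_2n\rceil .
\]
We consider the test that rejects homogeneity if
\begin{equation}\label{test}
\hat\chi_j>4\alpha^{-1/2}x_j\sigma_j\ \text{ for some }1\le j\le J_n,
\qquad\text{or}\qquad \max_iX_i>3\log n .
\end{equation}

We first outline the main idea. Take a modulation of small amplitude $a$ and
wavelength $\ell\ge1$. The usual coupling with a constant source rescales time,
and changes each PIT by about $a$. The transport--entropy inequalities of Marton
\cite{Mar} and Talagrand \cite{Tal} point to the same order. Since
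$a\approx n^{-1/4}$ can be undetectable when $\ell\approx1$, one might expect the
rate $n^{-1/4}$. There is, however, a cheaper coupling. To first order, the
modulation can be produced by sliding a long run of photons rigidly, by an amount
that depends on the data. This changes none of the PIT inside the run. Using this
at every place and scale gives the first term of the minimum below. The second
term comes from time rescaling.

\begin{theorem}\label{T1}
Let $4/3<p\le3/2$. There is a constant $C_p$ such that, for all $n\ge2$, all
$J\ge1$ and every law $P$ on $[0,n)$,
\[
\Omega_p(P)\le2\ell_J+C_p\sum_{j=1}^J\min\Big\{
\big[\ell_j^{\,2-p}(\chi_j+1/n)\big]^{1/p},\
\chi_j^{1/2}+\big[\ell_j^{\,p-1}\chi_j\big]^{1/p}\Big\}.
\]
\end{theorem}

When $\chi_j$ is at the noise level $\sigma_j$, the two bounds meet at
$\ell_j\approx n^{1/3}$. Our main result shows that the resulting rate cannot be
improved.

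\begin{theorem}\label{T2}
For all sufficiently large $n$, the following assertions hold.
\begin{enumerate}
\item[(a)] If $1\le p<3/2$, then $r_{n,p}\asymp n^{-1/3}$.
\item[(b)] If $3/2\le p<\infty$, then
$n^{-1/(2p)}(\log n)^{3/(2p)-1}\lesssim r_{n,p}\lesssim n^{-1/(2p)}(\log n)^2$.
\end{enumerate}
The test \eqref{test}, which does not depend on $p$, attains all the upper bounds.
\end{theorem}

We turn to symmetric tests. Recall that $\zeta_2(F,G)$ is the supremum of
$|\int f\dif F-\int f\dif G|$ over the functions $f$ with $1$-Lipschitz derivative.
The \emph{Zolotarev test} rejects when $\zeta_2(F_n,G_1)$ exceeds its
$(1-\alpha)$-quantile under $P_0$. This is the normalized statistic of \cite{BCG},
applied to $X_1,\dots,X_n$.

\begin{theorem}\label{T3}
If $1\le p\le2$, then $r^{\rm sym}_{n,p}\asymp n^{-1/4}$ for all sufficiently
large $n$. The Zolotarev test attains the upper bound.
\end{theorem}

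Comparing the last two theorems shows when the order of the PIT matters.

\begin{corollary}\label{C1}
For $p=2$, the separation of the Zolotarev test is within a factor
$O((\log n)^{1/4})$ of the best among all tests. For $1\le p<2$, every symmetric
test loses a positive power of $n$. For $1\le p<3/2$,
$r^{\rm sym}_{n,p}/r_{n,p}\asymp n^{1/12}$.
\end{corollary}

\section{Examples}\label{S4}

\emph{A weak pulsation.} Choose $j$ with $1\le\ell_j<2$, and let the intensity
alternate between $1+a$ and $1-a$ on the cells of level $j$, where
$n^{-1/2}\le a\le1/2$. Then $\chi_i=0$ for $i<j$ and $\chi_i=a^2$ for $i\ge j$.
Letting $J\to\infty$ in Theorem~\ref{T1} gives $\Omega_1(P)\lesssim a^{2/p}$ for
every $p\in(4/3,3/2]$. Hence $\Omega_1(P)=O(a^s)$ for every $s<3/2$, although the
square root of the relative entropy per photon has order $a$.

\medskip\noindent
\emph{A single eclipse.} Let $\delta_n\to0$ arbitrarily slowly, put
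$L=\delta_n\sqrt n$, and let $P$ be uniform on $[0,n-L)$. We may take
$X_i=(1-L/n)Y_i$ for $i<n$ and $X_n=(1-L/n)Y_n+L$. Since $\E Y_n\le2$,
\[
\Omega_2(P)\ge n^{-1/2}|\E X_n-\E Y_n|\ge\delta_n/2\qquad(n\ge4).
\]
On the other hand, passing from $Y$ to $X$ changes the $L^1$-Wasserstein distance
between $F_n$ and $G_1$ by at most $2L/n$, and the Kolmogorov distance by
$O((1+L)/n)$. Both changes are $o(n^{-1/2})$, so both statistics keep their null
limit laws. The corresponding tests therefore attain no vanishing separation rate
in $\Omega_2$, while the Zolotarev test attains $n^{-1/4}$. This is a precise form
of the sensitivity to extreme values that motivates the use of $\zeta_2$ in
\cite{BCG}.

\section{Conclusions}\label{S5}

One series of $n$ photons is enough to certify the homogeneous Poisson model for
the whole joint law of the PIT, without any condition on the light curve. The best
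accuracy in the $L^1$-Wasserstein distance per photon is $n^{-1/3}$, and the
exponent changes at $p=3/2$. Among summaries that ignore the order of the PIT, the
Zolotarev distance of \cite{BCG} is rate optimal for $1\le p\le2$. We have not
determined the exact logarithmic factor in Theorem~\ref{T2}(b).

\section*{Appendix}

We first prove three coupling lemmas and deduce Theorem~\ref{T1}. A fourth lemma
limits what any coupling can achieve, and leads to the lower bounds in
Theorem~\ref{T2}. The proof of Theorem~\ref{T3} is independent of the rest. We
write $|\cdot|_p$ for the $\ell^p$ norm of a vector, $|\cdot|$ for the Euclidean
norm, and $C$ for absolute constants that may change from line to line.

If an interval contains $N$ sample points, they cut it into $N+1$ subintervals. We
call the ordered list of their lengths the vector of \emph{pieces}.

\begin{lemma}\label{L1}
Suppose that $P$ and $\tilde P$ agree outside disjoint intervals
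$I_1,\dots,I_r\subset[0,n)$ and give each $I_k$ the same mass. Use the same counts
$N_k$ in these intervals for both samples and, given the counts, take any
couplings of the vectors of pieces $D^{(k)},\tilde D^{(k)}$. Then
\[
n\,\Omega_p^p(P,\tilde P)\le2^{p-1}\sum_k\E|D^{(k)}-\tilde D^{(k)}|_p^p .
\]
\end{lemma}

\begin{proof}
Use the same points outside the intervals, and make the couplings conditionally
independent. Each $X_i-\tilde X_i$ is a sum of at most two differences of pieces,
and each piece occurs at most once.
\end{proof}

The next lemma is the time rescaling bound.

\begin{lemma}\label{L2}
Let $1\le p\le2$ and $\ell=\ell_j$. Let $P$ have a density $(1+f)/n$ that is
constant on the cells of level $j$. Let $\mathcal A$ be a union of cells of level
$j-1$, and obtain $\tilde P$ by averaging the density over each of them. Then
\[
n\,\Omega_p^p(P,\tilde P)\lesssim\min(\ell,1)^p
\Big[\int_{\mathcal A}|f|^p+\max(\ell,1)^{p-1}\int_{\mathcal A}f^2\Big].
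\]
\end{lemma}

\begin{proof}
Let $I\subset\mathcal A$ be a cell of level $j-1$ with positive mass, and let
$1+f$ take the values $y_1,y_2$ on its halves. Put $s=|y_1-y_2|/(y_1+y_2)\le1$ and
$m=\max_I|f|$. The increasing piecewise linear map of $I$ onto itself with slopes
$2y_i/(y_1+y_2)=1\pm s$ carries $P|_I$ to $\tilde P|_I$. It changes each piece by
at most $s$ times its length. Let $c_I$ be the resulting term in Lemma~\ref{L1}.
We always have $c_I\le(2s\ell)^p\min\{1,nP(I)\}$.

If $m>1/2$, then $\ell\lesssim\int_If^2$ and $nP(I)\lesssim\int_If^2$. Hence
$c_I\lesssim\min(\ell^p,\ell^{p-1})\int_If^2$.

If $m\le1/2$, then $s\le2m$ and $nP(I)\le3\ell$, so
$c_I\lesssim\ell^p\int_I|f|^p$. Moreover, the length $G(t)$ of the piece
containing $t$ satisfies $\Pr(G(t)>2x)\le2e^{-x/2}$. Hence also
$c_I\le s^p\int_I\E G(t)^{p-1}\dif t\lesssim\int_I|f|^p$. Summing over $I$
finishes the proof.
\end{proof}

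The following lemma contains the sliding argument. Its last step, from a negative
Sobolev norm to a transport distance, is a known device (see \cite{Pey}). We use
this fact from \cite[Theorem 8.3.1]{AGS}. Let $p>1$, and let
$(\mu_s)_{0\le s\le1}$ be a weakly continuous curve of probability measures on a
compact subset of $\R^d$ that solves
$\partial_s\mu_s+\operatorname{div}(v_s\mu_s)=0$ in the sense of distributions on
$\R^d$. Then the Euclidean $L^p$-Wasserstein distance between $\mu_0$ and $\mu_1$
is at most $\int_0^1\|v_s\|_{L^p(\mu_s)}\dif s$.

\begin{lemma}\label{L3}
Let $1+u$ and $1+\tilde u$ be probability densities on $[0,1]$ with
$|u|,|\tilde u|\le2/3$ and $\|u\|_2^2,\|\tilde u\|_2^2\le\eta$. Suppose that
$H(t):=\int_0^t(u-\tilde u)$ vanishes outside $[1/4,3/4]$. Then the vectors of
pieces $D,\tilde D$ of samples of size $N$ from these densities can be coupled so
that
\[
\big(\E|D-\tilde D|^{3/2}\big)^{2/3}\le Ce^{CN\eta}\,(\|H\|_2+\eta).
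\]
\end{lemma}

\begin{proof}
We may assume $N\ge1$. In this proof, expectations and norms of random variables
refer to independent uniform points $t_1,\dots,t_N$ in $[0,1]$. Their vector of
pieces $D$ has the uniform law $\nu$ on the simplex. Put $w=(N+1)|D|^2\ge1$. By
Jensen's inequality, $\E w^6\le\E((N+1)D_1)^{12}\le12!$. For smooth
$\varphi:\R^{N+1}\to\R$, let
\[
\psi:=\varphi(D)-\E\varphi(D),\qquad
[\varphi]^2:=\E\big(w|\nabla\varphi(D)|^2\big).
\]

We first check that
\begin{equation}\label{poinc}
\|\psi\|_2\le C[\varphi]/N .
\end{equation}
Write $D=\xi/\Gamma$, where $\xi$ has independent standard exponential coordinates
and their sum $\Gamma$ is independent of $D$. The derivative of $\varphi(D)$ in
$\xi_k$ is $(\partial_k\varphi-D\cdot\nabla\varphi)/\Gamma$. The product
exponential law satisfies the Poincar\'e inequality with constant $4$, so
$\|\psi\|_2^2\le16\,\E\Gamma^{-2}\,[\varphi]^2=16[\varphi]^2/(N(N-1))$ for
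$N\ge2$. For $N=1$, \eqref{poinc} is the Poincar\'e inequality on an interval.

The two samples have densities $\mathcal L=\prod_i(1+u(t_i))$ and
$\tilde{\mathcal L}=\prod_i(1+\tilde u(t_i))$. These are symmetric, hence functions
of $D$. Expanding the products into orthogonal terms gives
\begin{equation}\label{expand}
\mathcal L-\tilde{\mathcal L}=\sum_iH'(t_i)+\mathcal R,\qquad
\|\mathcal R\|_2\le2\Big(\sum_{k\ge2}\binom Nk\eta^k\Big)^{1/2}
\le2N\eta\,e^{N\eta/2}.
\end{equation}

To treat the linear term, let $V(t)=\min\{4t,1,4(1-t)\}$, and put
\[
\mathcal V:=\sum_iV(t_i)\frac{\partial}{\partial t_i},\qquad
Z:=\sum_i\Big(H(t_i)-\int_0^1H\Big).
\]
The field $\mathcal V$ slides the points of $[1/4,3/4]$ rigidly. Since $V=1$ on
the support of $H$, we have $\sum_iH'(t_i)=\mathcal VZ$. The functions $\psi$ and
$Z$ are Lipschitz on the cube, and $V(0)=V(1)=0$. Integration by parts gives
\begin{equation}\label{ibp}
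\E\Big(\psi\sum_iH'(t_i)\Big)=-\E(Z\,\mathcal V\psi)
-\E\Big(\psi Z\sum_iV'(t_i)\Big).
\end{equation}
Now $\mathcal VD_k$ is the increment of $V$ over the $k$-th piece. Therefore
$|\mathcal V\psi|\le4|D||\nabla\varphi|$ and
$\|\mathcal V\psi\|_2\le4[\varphi]/\sqrt{N+1}$. Also $\|Z\|_2\le\sqrt N\|H\|_2$.
For independent copies $(a_i,b_i)$ of a centered pair $(a,b)$,
\[
\E\Big(\sum_ia_i\sum_ib_i\Big)^2
=N\E a^2b^2+N(N-1)\big(\E a^2\,\E b^2+2(\E ab)^2\big).
\]
As $V'$ is centered and $|V'|\le4$, this gives
$\|Z\sum_iV'(t_i)\|_2\le7N\|H\|_2$. By \eqref{poinc}, both terms on the right of
\eqref{ibp} are at most $C\|H\|_2[\varphi]$ in absolute value. Combining this with
\eqref{poinc} and \eqref{expand}, we obtain
\[
|\E(\varphi(D)(\mathcal L-\tilde{\mathcal L}))|\le K[\varphi],\qquad
K:=Ce^{N\eta/2}(\|H\|_2+\eta).
\]

By the Riesz theorem, there is a vector field $\Psi$ on the simplex with
$\E(w|\Psi|^2)\le K^2$ and
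$\E(\varphi(\mathcal L-\tilde{\mathcal L}))=\E(w\Psi\cdot\nabla\varphi)$ for all
smooth $\varphi$. Put $\rho_s=s\mathcal L+(1-s)\tilde{\mathcal L}$. Then
$\mu_s=\rho_s\nu$ and $v_s=w\Psi/\rho_s$ solve the continuity equation. Since
$(1+u)^{-4}\le1-4u+Cu^2$ for $|u|\le2/3$, convexity gives
$\E\rho_s^{-4}\le e^{CN\eta}$. By H\"older's inequality,
\[
\int|v_s|^{3/2}\dif\mu_s\le K^{3/2}\big(\E w^3\rho_s^{-2}\big)^{1/4}
\le K^{3/2}\big(\E w^6\,\E\rho_s^{-4}\big)^{1/8}\le CK^{3/2}e^{CN\eta}.
\]
The fact quoted before the lemma completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Move each point to a uniform position in its cell of level $J$. Every order
statistic stays in its cell, so $\Omega_p(P,P_J)\le2\ell_J$. It remains to bound
$\Omega_p(P_j,P_{j-1})$ by a constant times each of the two terms in the minimum.
The second bound follows from Lemma~\ref{L2} with $\mathcal A=[0,n)$ and
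H\"older's inequality. For the first, write $\ell=\ell_j$, $f=\lambda_j-1$ and
$\mathcal E=\int f^2=n\chi_j$. We must show that
\begin{equation}\label{onescale}
n\,\Omega_p^p(P_j,P_{j-1})\lesssim\ell^{2-p}(1+\mathcal E).
\end{equation}

\emph{Step 1: choice of blocks.} Let $b_*=16\max(1,\ell^2)$. For an interval $B$,
let $2B$ and $3B$ be its concentric half-open dilates. Call a cell $B$ of any
level \emph{good} if
\[
|B|\ge b_*,\qquad 3B\subset[0,n),\qquad |B|\int_{3B}f^2\le\ell^2 .
\]
Let $\mathcal B$ be the family of maximal good cells, and let $\mathcal A$ be the
complement of their union. Among the cells of a given length $b\ge b_*$, at most
$2+3b\mathcal E/\ell^2$ are not good. Each member of $\mathcal B$ has a parent that
is not good. The set $\mathcal A$ is covered by the cells with length in
$[b_*,2b_*)$ that are not good, unless $n<b_*$, in which case $|\mathcal A|<b_*$.
Consequently,
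\begin{equation}\label{count}
\#\{B\in\mathcal B:|B|=b\}\lesssim\frac b{\ell^2}(1+\mathcal E),\qquad
|\mathcal A|\lesssim\max(\ell^2,\ell^{-2})(1+\mathcal E).
\end{equation}

Suppose that $B,B'\in\mathcal B$, that $2B$ meets $2B'$, and that
$|B'|\le|B|/16$. The parent $B''$ of $B'$ then satisfies $3B''\subset3B$, so it is
good. This is impossible. Hence the doubles that contain a given point have at
most four different lengths, and there are at most eight of them. By greedy
colouring from left to right, $\mathcal B$ splits into eight classes, in each of
which the doubles are disjoint.

We pass from $P_j$ to $P_{j-1}$ in nine stages. In each of the first eight, we
average the density over the cells of level $j-1$ that lie in the blocks of one
class. In the last stage we do the same on $\mathcal A$. By the triangle
inequality, it suffices to prove the bound \eqref{onescale} for each stage.

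\emph{Step 2: the good blocks.} Let $B$ belong to the current class, with $|B|=b$.
Since $b\ge16\ell$, the interval $2B$ is a union of cells of level $j-1$. We have
$\int_{2B}f^2\le\ell^2/b$, and so $|f|\le(\ell/b)^{1/2}\le1/4$ on $2B$. Both bounds
are preserved by averaging over cells of level $j-1$, so they hold before and
after the current stage.

Rescale $2B$ to $[0,1]$ and normalize the two densities. They satisfy the
hypotheses of Lemma~\ref{L3} with $\eta=\ell^2/b^2\le1/b$. The function $H$
vanishes outside $[1/4,3/4]$ and on a grid of mesh $\ell/b$. Hence
$\|H\|_2\le(\ell/b)\|u-\tilde u\|_2\le2\eta$. The number $N$ of points in $2B$ is
binomial with mean at most $5b/2$, and $b\ge16$. Return to the original scale and
use $|x|_p^p\le(N+1)^{1-p/2}|x|^p$ on $\R^{N+1}$. The term of $2B$ in
Lemma~\ref{L1} is then at most a constant times
\[
(b\eta)^p\,\E\big((N+1)^{1-p/2}e^{CN/b}\big)\lesssim\ell^{2p}b^{1-3p/2}.
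\]
By \eqref{count}, the total for the class is at most a constant times
\[
(1+\mathcal E)\,\ell^{2p-2}\sum_{b\ge b_*}b^{2-3p/2}
\lesssim(1+\mathcal E)\,\ell^{2-p}.
\]
Here the sum is over dyadic lengths, and we used $p>4/3$ and $b_*\ge\ell^2$.

\emph{Step 3: the remaining set.} We apply Lemma~\ref{L2}, together with
\eqref{count} and
$\int_{\mathcal A}|f|^p\le\mathcal E^{p/2}|\mathcal A|^{1-p/2}$. Up to a constant,
the cost is at most $(\ell^{2-p}+\ell^{p-1})(1+\mathcal E)$ if $\ell\ge1$, and at
most $\ell^{2p-2}(1+\mathcal E)$ if $\ell<1$. Since $4/3<p\le3/2$, both are
$\lesssim\ell^{2-p}(1+\mathcal E)$.
\end{proof}

For the lower bounds we must rule out every coupling, including those that slide
photons. Let $A\subset[0,n)$ be an interval of length $L$ whose endpoints are
multiples of $\ell$. A \emph{pattern} on $A$ is a function $g$ on $\R$ that
vanishes outside $A$ and equals $\pm\sin(2\pi t/\ell)$ on each interval
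$[i\ell,(i+1)\ell)\subset A$, with arbitrary signs. It is $2\pi/\ell$-Lipschitz
and has a primitive bounded by $\ell$. The next lemma says that a displacement of
small total variation cannot align a uniform sample with a given pattern.

\begin{lemma}\label{L4}
For each $\gamma\in(0,1)$ there is $\varepsilon\in(0,1/2)$ with the following
property. Let $n\ge3$, $\ell\ge\varepsilon^{-1}\log n$ and $\ell^3\le L\le8\ell^3$,
and let $g$ be a pattern on $A$. With probability at least $3/4$,
\[
\sum_{i=1}^ng(U_i+\theta(U_i))<\gamma\ell^2/4
\]
simultaneously for all Lipschitz $\theta:\R\to[-n,n]$ with
$\int|\theta'|\le\varepsilon\ell^2$.
\end{lemma}

\begin{proof}
Put $h_\theta(t)=g(t+\theta(t))$. The function $h_\theta(1+\theta')$ has a
primitive bounded by $\ell$. Hence the mean of the sum satisfies
\begin{equation}\label{mean}
\int_0^nh_\theta\le2\ell+\varepsilon\ell^2\le3\varepsilon\ell^2 .
\end{equation}

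We divide the functions $\theta$ into types. Let $m=\lceil\varepsilon\ell\rceil$,
so that $\log n\le m\le2\varepsilon\ell$. Put $z_0=\lfloor\theta(0)\rfloor$. Then
$h_\theta$ is supported in $3A-z_0$. Split this window into $m$ equal intervals
$W_k$, with left endpoints $w_k$, and set
\[
z_k=\lfloor\theta(w_k)/\ell\rfloor,\qquad
v_k=\Big\lceil\ell^{-1}\int_{W_k}|\theta'|\Big\rceil,\qquad 1\le k\le m.
\]
The \emph{type} of $\theta$ is $(z_0,\dots,z_m,v_1,\dots,v_m)$. We have
$\sum v_k\le2m$, and $|z_{k+1}-z_k|\le v_k$ for $k\ge1$. So there are at most
$(2n+2)^2\binom{3m}m3^{2m}\le e^{Cm}$ types.

Fix a type, and let $\Delta$ be the supremum of
$\sum_ih_\theta(U_i)-\int_0^nh_\theta$ over it. The class is separable in the
uniform norm, so $\Delta$ is measurable. By symmetrization, with independent
random signs $e_i$,
\[
\E\Delta\le2\sum_k\E\sup_\theta\Big|\sum_{U_i\in W_k}e_ih_\theta(U_i)\Big| .
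\]
Condition on the sample, and let $N_k$ be the number of points in $W_k$. For these
points put $y_i=\theta(U_i)/\ell-z_k$. Then $h_\theta(U_i)$ is the sum of
$g(U_i+\ell z_k)$ and a $2\pi$-Lipschitz function of $y_i$ that vanishes at zero.
The contraction principle \cite[Theorem 4.12]{LT} bounds the $k$-th conditional
expectation by $\sqrt{N_k}+4\pi\,\E\sup_\theta|\sum e_iy_i|$. The sequence $(y_i)$
is bounded by $1+v_k$ and has variation at most $v_k$. Summation by parts and
Doob's inequality give $\E\sup_\theta|\sum e_iy_i|\le2(1+2v_k)\sqrt{N_k}$. As
$\E N_k\le3L/m$, we conclude that $\E\Delta\le C\sqrt{mL}$.

We have $|h_\theta|\le1$ and $\int h_\theta^2\le3L$. Talagrand's concentration
inequality, in the form of \cite{Bou}, therefore yields
\[
\Pr\big(\Delta>2\E\Delta+C(\sqrt{Lx}+x)\big)\le e^{-x},\qquad x>0.
\]
Take $x$ to be a large constant times $m$, and sum over the types. With
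probability at least $3/4$, all the suprema are at most
$C\sqrt{mL}\le C\sqrt\varepsilon\,\ell^2$. In view of \eqref{mean}, it suffices to
choose $\varepsilon$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Upper bounds.} The variable $\hat\chi_j+1$ is a $U$-statistic whose kernel is
$2^j$ times the indicator that two points share a cell. The kernel has second
moment $2^j(1+\chi_j)$. Its projection is $\lambda_j(t_1)$, whose variance is at
most
\[
\frac1n\int\lambda_j(\lambda_j-1)^2\le\chi_j\big(1+2^{j/2}\chi_j^{1/2}\big).
\]
Since $\sigma_j=2^{j/2}/n$, Hoeffding's variance formula gives
\begin{equation}\label{var}
\Var\,\hat\chi_j\le4\chi_j/n+4\sigma_j\chi_j^{3/2}+4\sigma_j^2(1+\chi_j).
\end{equation}
We have $\sum_jx_j^{-2}\le\pi^2/3$. By Chebyshev's inequality, the level of
\eqref{test} is at most $\pi^2\alpha/12+n(1-3n^{-1}\log n)^{n-1}$, which is less
than $\alpha$ for large $n$.

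For $j\le J_n$ we have $1/n\le\sigma_j\le1$. So if $\chi_j\ge K\sigma_j$ with
$K\ge1$, then \eqref{var} gives $\Var\,\hat\chi_j\le16K^{-1/2}\chi_j^2$. Now let
$P$ be any law under which the test accepts with probability greater than $\beta$.
By Chebyshev's inequality,
\[
\chi_j\lesssim x_j\sigma_j\qquad\text{for all }j\le J_n .
\]
Put $y_j=\ell_jn^{-1/3}$, so that $\sigma_j=n^{-2/3}y_j^{-1/2}$. Apply
Theorem~\ref{T1} with $J=J_n$, using the first bound when $y_j\le1$ and the second
when $y_j>1$. For $4/3<p\le3/2$ and $c=3/(2p)-1$, we obtain
\[
\Omega_p(P)\lesssim n^{-1/3}\Big[1+\sum_{y_j\le1}x_j^{1/p}y_j^{c}
+\sum_{y_j>1}\big(x_j^{1/2}y_j^{-1/4}+x_j^{1/p}y_j^{-c}\big)\Big].
\]
If $p<3/2$, then $c>0$ and the sums are bounded. As $\Omega_p$ is nondecreasing in
$p$, the upper bound in (a) follows. For $p=3/2$ we get
$\Omega_{3/2}^{3/2}(P)\lesssim n^{-1/2}(\log n)^{5/2}$.

Let $p\ge3/2$. Every arc $I$ of length $4\log n$ satisfies $nP(I)>\beta$.
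Otherwise it would be empty with probability at least $1-\beta$, and the test
would then reject. So there is $M\asymp(\log n)^2$ such that every arc of length
$M$ satisfies $nP(I)\ge(p+3)\log n$. Hence $\Pr(\max X_i>M)\le n^{-p-1}$, and the
same holds for $Y$. Using an optimal coupling for $\Omega_{3/2}$ and
$|X_i-Y_i|\le n$, we find
\[
\Omega_p^p(P)\le M^{p-3/2}\,\Omega_{3/2}^{3/2}(P)+2/n\lesssim n^{-1/2}(\log n)^{2p}.
\]
This is the upper bound in (b).

\emph{Lower bounds.} We use a random sign prior, as in \cite{Ing} and \cite{FLR}.
Fix $\gamma\in(0,1)$ with $\exp(e^{\gamma^4}-1)-1<(1-\alpha-\beta)^2$, and take
$\varepsilon$ from Lemma~\ref{L4}. For an integer $1\le k\le\sqrt n$, put
\[
L=n/k^2,\qquad q=\lceil L^{2/3}\rceil,\qquad \ell=L/q,\qquad a=\gamma/\ell .
\]
Then $\ell^3\le L\le8\ell^3$. We assume that $\ell\ge\varepsilon^{-1}\log n$.
Divide $[0,n)$ into $k^2$ intervals of length $L$, arranged in $k$ groups of $k$.
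Independently in each group, choose one \emph{active} interval uniformly, and a
pattern on it with independent uniform signs. Let $f$ be $a$ times the sum of the
$k$ patterns, and let $P$ have density $(1+f)/n$.

Let $\tilde f$ be an independent copy of $f$. Under $P_0$, the second moment of the
likelihood ratio averaged over the prior is
\[
\E\Big(1+\frac1n\int f\tilde f\Big)^n\le\E\exp\int f\tilde f
=\Big[1+\frac{\cosh^q(a^2\ell/2)-1}k\Big]^k\le\exp(e^{\gamma^4}-1),
\]
because $qa^4\ell^2/8\le\gamma^4$. By the choice of $\gamma$, every test of level
$\alpha$ has power less than $1-\beta$ at some $P$ in the support of the prior.

Fix any $P$ in this support and any coupling of $X$ and $Y$. Extend it to a
coupling of $(S_i)$ and $(U_i)$. Let $A$ be an active interval, with pattern $g$.
The sum $\sum_ig(S_i)$ has mean $aL/2\ge\gamma\ell^2/2$ and variance at most
$L\le8\ell^3$. The count in $A$ has mean $L$ and variance at most $L$. So for large
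$n$, with probability at least $1/2$, the following three events occur together:
$\sum_ig(S_i)\ge\gamma\ell^2/4$; the count in $A$ is at most $2L$; and the
conclusion of Lemma~\ref{L4} holds.

On this event, let $i_1,\dots,i_2$ be the indices with $S_i\in A$. Put
$i_-=\max(i_1-1,1)$ and $i_+=\min(i_2+1,n)$. Define $\theta(U_i)=S_i-U_i$ for
$i_-\le i\le i_+$, interpolate linearly, and extend $\theta$ by constants. Points
$U_i$ with other indices are sent outside $A$ by $t\mapsto t+\theta(t)$. Hence
$\sum_ig(U_i+\theta(U_i))=\sum_ig(S_i)$, and Lemma~\ref{L4} forces
\[
\sum_{i_-\le i<i_+}|X_i-Y_i|=\int|\theta'|>\varepsilon\ell^2 .
\]
This sum has at most $3L$ terms. By H\"older's inequality, the sum of their $p$-th
powers is at least $(\varepsilon\ell^2)^p(3L)^{1-p}\gtrsim\ell^{3-p}$. Each PIT in
the sum has an endpoint in $A$, so it is counted for at most two active intervals.
Since $k\asymp n^{1/2}\ell^{-3/2}$, we conclude that
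\[
r_{n,p}^p\gtrsim k\ell^{3-p}/n\asymp n^{-1/2}\ell^{3/2-p}.
\]
The choice $k=1$ gives $\ell\asymp n^{1/3}$ and the lower bound in (a). The choice
$k=\lfloor n^{1/2}(2\varepsilon^{-1}\log n)^{-3/2}\rfloor$ gives
$\varepsilon^{-1}\log n\le\ell\lesssim\log n$ and the lower bound in (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
It suffices to prove the upper bound for $p=2$ and the lower bound for $p=1$.

\emph{Upper bound.} Let $T(u)=\inf\{t:nP([0,t])>u\}$ on $[0,n)$, extended by
$T(u+n)=T(u)+n$. Take $S_i=T(U_i)$, so that $X_i=T(U_i+Y_i)-T(U_i)$. Let $\iota$
be an independent uniform index. By rotation invariance, $U_\iota$ is uniform and
independent of $Y_\iota$. Since $\int_0^n(T(u+y)-T(u))\dif u=ny$, we have
$\E(X_\iota\mid Y_\iota)=Y_\iota$. Put
\[
v(t)=\E\sum_i(X_i-t)_+,\qquad v_0(t)=\E\sum_i(Y_i-t)_+=n(1-t/n)_+^n .
\]
The conditional mean identity implies that $v\ge v_0$ and that
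\begin{equation}\label{mart}
\int_0^\infty(v-v_0)=\frac12\sum_i(\E X_i^2-\E Y_i^2)
=\frac12\sum_i\E(X_i-Y_i)^2\ge\frac n2\,\Omega_2^2(P).
\end{equation}

Let $R=n^{1/4}$ and $m=\int_0^R(v-v_0)$. The sum $\sum_i(X_i-R)_+$ is the measure
of the set of $s$ for which the arc $(s,s+R]$ is empty. The events that two
disjoint arcs are empty are negatively correlated. Hence
\[
2\int_R^\infty v\le\E\Big(\sum_i(X_i-R)_+\Big)^2\le v(R)^2+2Rv(R).
\]
For large $n$ we also have $Rv(R)/2\le\int_{R/2}^Rv\le m+1$. With \eqref{mart},
this gives
\begin{equation}\label{mlarge}
\frac{\sqrt n}2\,\Omega_2^2(P)\le3\,\frac{m+1}{\sqrt n}
+2\Big(\frac{m+1}{\sqrt n}\Big)^2 .
\end{equation}

Let $f(x)=\int_0^R(x-t)_+\dif t$ and $Q=\sum_if(X_i)$. Since $f'$ is
$1$-Lipschitz and $f(x)\le x^2/2$, we have $n\zeta_2(F_n,G_1)\ge Q-n$. Moreover,
$\E Q=m+\int_0^Rv_0\ge m+n-2$ for large $n$. Deleting a photon whose adjacent PIT
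are $x$ and $y$ changes $Q$ by
\[
0\le f(x+y)-f(x)-f(y)\le\min(x,R)\min(y,R).
\]
The Efron--Stein inequality and the bound
$\min(x,R)^4\le\int_0^R12t^2(x-t)_+\dif t$ give
\[
\Var\,Q\le\E\sum_i\min(X_i,R)^4\le\int_0^R12t^2v(t)\dif t\le24n+12\sqrt n\,m .
\]
Under $P_0$, the unordered PIT are distributed as an exponential sample divided by
its mean. By \cite[Corollary 1(d)]{BCG}, $\sqrt n\,\zeta_2(F_n,G_1)$ then converges
in distribution. So the critical value of $n\zeta_2(F_n,G_1)$ is $O(\sqrt n)$. If
$\Omega_2(P)\ge Kn^{-1/4}$, then \eqref{mlarge} shows that $m/\sqrt n$ is as large
as we wish when $K$ is large. Chebyshev's inequality now gives power at least
$1-\beta$.

\emph{Lower bound.} Following \cite{Chi} and \cite{Loc}, we average the likelihood
ratio over permutations. Let $a=\delta n^{-1/4}$ with $0<\delta<1$ fixed, and let
$P$ have density proportional to $e^{at/n}$. Its quantile map satisfies
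$T(u)-u\asymp au(1-u/n)$. With $h=\lceil n/2\rceil$ we have
$\sum_{i<h}X_i=S_h-S_1$, and so
\[
n\,\Omega_1(P)\ge\E(S_h-U_h)-\E(S_1-U_1)\gtrsim an .
\]

Let $D\in\R^{n+1}$ be the vector of pieces of $[0,n)$. Then
$\sum_iS_i=\sum_k(n+1-k)D_k$. The likelihood ratio is therefore
$e^{c\cdot D}/M(c)$, where
\[
c_k=a(n/2+1-k)/n,\qquad M(b)=\E_{P_0}e^{b\cdot D}.
\]
Note that $c_1+c_{n+1}=\sum_{k=2}^nc_k=0$. Let $\pi$ be a uniform permutation of
$\{2,\dots,n\}$, extended to fix $1$ and $n+1$. The power of a symmetric test is
unchanged if the likelihood ratio is averaged over these permutations. Under
$P_0$, the average has second moment $\E_\pi M(c+c\circ\pi)/M(c)^2$.

Under $P_0$, the vector $D$ consists of standard exponential variables $\xi_k$
conditioned to have sum $n$. Hence
\[
M(b)=\frac{d_b(n)}{d_0(n)}\prod_k(1-b_k)^{-1},
\]
where $d_b$ is the density of $\sum_k\xi_k/(1-b_k)$. If $\sum b_k=0$ and
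$\max|b_k|\le a$, this sum has mean $n+1+O(\delta^2\sqrt n)$ and variance
$n(1+o(1))$. The local central limit theorem holds uniformly in such $b$, by
Fourier inversion, because the standardized characteristic functions are dominated
by $(1+t^2/(4n))^{-n/2}$. Thus $d_b(n)/d_0(n)=e^{O(\delta^4)}+o(1)$.

For $|x|,|y|\le a/2$,
\[
\frac{(1-x)(1-y)}{1-x-y}\le\exp\{xy(1+x+y)+Ca^4\}.
\]
The two fixed indices contribute a factor $1+O(a^2)$. So the second moment is at
most
\[
(e^{C\delta^4}+o(1))\,\E_\pi e^{W},\qquad
W=\sum_{k=2}^nc_kc_{\pi(k)}(1+c_k+c_{\pi(k)}).
\]
The variable $W$ has mean zero, and a transposition changes it by at most $Ca^2$.
Revealing $\pi$ one value at a time and applying the Azuma--Hoeffding bound gives
$\E_\pi e^W\le e^{Cna^4}=e^{C\delta^4}$. For $\delta$ small and $n$ large, the
second moment is less than $1+(1-\alpha-\beta)^2$. Every symmetric test of level
$\alpha$ then has power less than $1-\beta$ at $P$, although
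$\Omega_1(P)\gtrsim n^{-1/4}$.
\end{proof}

\end{document}
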